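\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\pr}{{\mathbb P}}
\newcommand{\tv}{d_{\rm TV}}
\newcommand{\Po}{{\rm Po}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\dd}{\,{\mathrm d}}

\begin{document}

\title{Total variation approximation of the tail empirical process for long
memory stochastic volatility sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We approximate the tail empirical process of a long memory stochastic
volatility sequence in total variation. The exceedances of any high level
form a Poisson process whose random intensity depends on finitely many
Hermite sums, up to an error bounded by a power of the exceedance
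probability. This turns the dichotomy of Kulik and Soulier into a necessary
and sufficient condition for the process to be indistinguishable from its
i.i.d.\ counterpart, and it gives the distance between the two in the
critical zone. Their theorem on random levels is obtained in total variation,
with a rate and under weaker assumptions. We also answer their question about
subordinated Gaussian sequences: there the dichotomy persists with a
logarithmic correction, but random levels do not remove long memory from the
Hill estimator.
\end{abstract}

\section{Introduction}
This article compares the joint law of all the large observations of a long
memory sequence with the corresponding law for an independent sample.
Approximation of extremes in total variation is classical for i.i.d.\ data
\cite{Reiss89,Reiss93}. It applies at once to every statistic computed from
the extremes, continuous or not. For dependent data, the usual theory of the
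tail empirical process gives weak limits; see \cite{Rootzen09,KSbook}.

We work with the following model. Let $\{X_j\}$ be a stationary sequence of
jointly Gaussian standard variables with covariances $\rho_j$. It is either
weakly dependent, $\sum_j|\rho_j|<\infty$, or has long memory,
\begin{equation}\label{eq:lrd}
 \rho_j=j^{2H-2}\ell_0(j),\qquad j\ge1,\quad 1/2<H<1,
\end{equation}
with $\ell_0$ slowly varying. The observations are
\begin{equation}\label{eq:sv}
 Y_j=\sigma(X_j)Z_j,
\end{equation}
where $\sigma\ge0$ and the $Z_j$ are i.i.d.\ and independent of $\{X_j\}$.
The choice $Z_j=1$ gives subordinated Gaussian sequences. We write $(X,Z,Y)$
for $(X_0,Z_0,Y_0)$ and $F$ for the law of $Y$. For a level $u_n>0$ put
$k=n\bar F(u_n)$ and $T_n(s)=\bar F(u_n(1+s))/\bar F(u_n)$. The tail
empirical process is
\[
 e_n(s)=\frac1k\sum_{j=1}^n1_{\{Y_j>u_n(1+s)\}}-T_n(s),\qquad s\ge0 .
\]
When $\bar F$ is regularly varying with index $-\alpha=-1/\gamma$, $T_n(s)$
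tends to $T(s)=(1+s)^{-\alpha}$.

Kulik and Soulier \cite{KS} assume that $\bar F_Z$ is regularly varying, that
$\E\sigma^{2\alpha+\epsilon}(X)<\infty$, and a condition (H) on Hermite
ranks. With $q$ the Hermite rank of $\sigma^\alpha$, their Theorem 2.2 states
that $e_n$ has the i.i.d.\ weak limit if $k\rho_n^q\to0$, and a degenerate
limit of Hermite type if $k\rho_n^q\to\infty$. Their Theorem 2.6 states that,
under a second order condition which makes the bias negligible, the i.i.d.\
weak limit is restored when $u_n$ is replaced by an order statistic. They ask
whether such phenomena also occur for subordinated Gaussian sequences. Their
results were extended to models with leverage in \cite{BIK} and to the
sequential process in \cite{BGK}; see also \cite[Section 16.3]{KSbook}. These
are weak limit theorems for models in which the noise carries the tail.

For Gaussian processes, intermediate order statistics with i.i.d.\ limits
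were studied in \cite{WRL}, high level sojourns under strong dependence in
\cite{Berman}, and rates of Poisson approximation at finitely many levels in
\cite{Rootzen83}. More recently, \cite{SOS} obtained weak limits of
exceedance counts and Hill-type statistics for long memory linear processes,
at levels that grow slowly enough. We know of no earlier total variation
approximation of the tail empirical process under long memory.

Our basic result, Theorem \ref{thm:cox}, is such an approximation, valid for
every sample size. From it we compute the asymptotic distance between $e_n$
and its i.i.d.\ counterpart (Theorem \ref{thm:dich}), without condition (H).
We need either a regular density for the noise and
$\E\sigma^{\alpha+\epsilon}(X)<\infty$, or a spectral density bounded away
from zero. In the second case nothing is required of $\sigma$ or $Z$.
Neither density condition appears in \cite[Theorem 2.2]{KS}. Without them, our
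results hold for the restriction of $e_n$ to a grid whose size may grow
with $n$.

Random levels are treated in Section \ref{sec:random}. Theorem
\ref{thm:light} strengthens \cite[Theorem 2.6]{KS} to total variation under
weaker hypotheses. For smooth noise it also reaches beyond the range where
the bias is negligible. Theorem \ref{thm:heavy} shows that, when the
volatility carries the tail, random levels no longer remove long memory, and
it gives the exact threshold. The Hill estimator is discussed in Section
\ref{sec:hill} and the transfer of second order conditions in Section
\ref{sec:so}. All proofs are in Section \ref{sec:proofs}.

\section{Results}
We write $\tv$ for the total variation distance between two laws, or between
the laws of two random elements, and $\Po(\mu)$ for the law of a Poisson
process with mean measure $\mu$. The Hermite polynomials $H_m$ satisfy
$\E H_m^2(X)=m!$. The positive constants $C,c$ do not depend on $n$ or on the
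level. Integrals $\int_u^\infty$ are over $(u,\infty)$.

\subsection{Tail empirical process}
Let
\[
 N_n^u=\sum_{j=1}^n\delta_{Y_j}1_{\{Y_j>u\}}
\]
be the point process of the values above $u$. The processes $e_n$ and
$N_n^{u_n}$ determine each other. We first consider a model more general than
\eqref{eq:sv}.

\paragraph{Assumption (G)} $\{V_j\}$ is a stationary Gaussian sequence in
$\mathbb R^d$ with $V_0$ standard. The operator norms $\varrho(j)$ of
$\E V_0V_j^\top$ satisfy $\sum_{j\in\mathbb Z}\varrho(j)^{M+1}<\infty$ for an
integer $M\ge0$. Given the $\sigma$-field $\cV$ generated by $\{V_j\}$, the
$Y_j$ are independent and $Y_j$ has law $Q(V_j,\cdot)$, for a Markov kernel
$Q$.

\medskip
Suppose that $Q(v,\mathrm dy)=f(v,y)F(\mathrm dy)$ on $(u,\infty)$, and set
\[
 w(y)=\E f^2(V_0,y),\qquad \Delta(u)=\int_u^\infty w\dd F .
\]
Since $\E f(V_0,y)=1$, we have $w\ge1$, $F$-almost everywhere. If
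$w(y)<\infty$, let $f_M(\cdot,y)$ be the orthogonal projection of
$f(\cdot,y)-1$ onto the polynomials of degree at most $M$, in $L^2$ of the
standard Gaussian measure. Define
\[
 \lambda_n(y)=\frac1n\sum_{j=1}^nf_M(V_j,y),\qquad
 \mu_n^u(\mathrm dy)=n\,(1+\lambda_n(y))_+1_{\{y>u\}}F(\mathrm dy).
\]

\begin{thm}\label{thm:cox}
Assume {\rm(G)}. For every $n\ge1$ and every $u$ with $\Delta(u)<\infty$,
\[
 \E\,\tv\bigl(\mathcal L(N_n^u\mid\cV),\Po(\mu_n^u)\bigr)\le C\sqrt{\Delta(u)},
\]
where $C$ depends only on $M$ and $\sum_j\varrho(j)^{M+1}$.
\end{thm}

We return to the model \eqref{eq:sv}. Take $M=0$ under weak dependence and
$M=\lfloor1/(2-2H)\rfloor$ under \eqref{eq:lrd}. Each of the next two
assumptions yields a representation of type (G).

\paragraph{Assumption (D1)} $Z$ has a density $g_Z$ on $(0,\infty)$, and
$zg_Z(z)/\bar F_Z(z)$ is bounded and tends to $\alpha>0$ as $z\to\infty$.
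Moreover $0<\E\sigma^{(1+\kappa)\alpha+\epsilon}(X)<\infty$ for some
$\kappa\in(0,1]$ and $\epsilon>0$. In this case put $V_j=X_j$ and $r=1$.

\paragraph{Assumption (D2)} For some $r\in(0,1)$, the sequence
$\rho_j-(1-r^2)1_{\{j=0\}}$ is nonnegative definite. In this case we write
$X_j=rV_j+\sqrt{1-r^2}\,\xi_j$, with $\{V_j\}$ stationary Gaussian and
$\{\xi_j\}$ an independent standard Gaussian white noise, and we fix
$0<\kappa<(1-r^2)/(1+r^2)$.

\medskip
A finite moment of $\sigma(X)$ of any order above $\alpha$ provides some
$\kappa$ in (D1), and the moment condition of \cite{KS} gives $\kappa=1$.
Assumption (D2) holds when $\{X_j\}$ has a spectral density bounded away from
zero, as fractional Gaussian noise and invertible long memory ARFIMA
processes do. For $1\le m\le M$ put $c_m(y)=\E[H_m(X)\mid Y=y]$ and
\[
 d_{n,m}=\frac{r^m}{n\,m!}\Bigl\|\sum_{j=1}^nH_m(V_j)\Bigr\|_2,\qquad
 \omega_{n,m}=\frac{\sum_{j=1}^nH_m(V_j)}{\|\sum_{j=1}^nH_m(V_j)\|_2}.
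\]
The coordinates of $\omega_n=(\omega_{n,m})_{m\le M}$ are orthonormal. If
$m(1-H)<1/2$, then $d_{n,m}^2$ is asymptotic to a positive multiple of
$\rho_n^m$, and $\omega_{n,m}$ converges in law to a standardized Hermite
variable of order $m$ \cite{DM,Taqqu}.

\begin{prop}\label{prop:delta}
Under {\rm(D1)} or {\rm(D2)}, Assumption {\rm(G)} holds and, when $\bar F(u)$
is small enough, $\Delta(u)\le C\bar F(u)^\kappa$. Moreover
$\lambda_n=\sum_{m=1}^Md_{n,m}\,\omega_{n,m}\,c_m$.
\end{prop}

Let $e_n^\circ$ be the tail empirical process of $n$ i.i.d.\ observations
with law $F$. Define an $M\times M$ matrix $\Gamma_n$ and a number $s_n\ge0$
by
\[
 \Gamma_n(m,m')=n\,d_{n,m}d_{n,m'}\int_{u_n}^\infty c_mc_{m'}\dd F,
 \qquad s_n^2=\operatorname{tr}\Gamma_n ,
\]
with $s_n=0$ if $M=0$. The dichotomy takes the following form.

\begin{thm}\label{thm:dich}
Assume {\rm(D1)} or {\rm(D2)}, and $k/n\to0$.
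\begin{enumerate}[\rm(i)]
\item $\tv(e_n,e_n^\circ)\le s_n+C(k/n)^{\kappa/2}$.
\item If $\cN$ is standard Gaussian in $\mathbb R^M$ and independent of
$\omega_n$, then
\[
 \tv(e_n,e_n^\circ)=\tv\bigl(\cN+\Gamma_n^{1/2}\omega_n,\ \cN\bigr)+o(1).
\]
\item $\tv(e_n,e_n^\circ)\to0$ if and only if $s_n\to0$, and
$\tv(e_n,e_n^\circ)\to1$ if and only if $s_n\to\infty$.
\end{enumerate}
\end{thm}

We evaluate $s_n$ in two cases. In both, $\bar F$ is regularly varying with
index $-\alpha$ by Breiman's lemma \cite{Breiman}.
\begin{enumerate}[(A)]
\item \emph{The noise carries the tail.} $\bar F_Z$ is regularly varying with
index $-\alpha$, and $0<\E\sigma^{\alpha+\epsilon}(X)<\infty$. Put
$J(m)=\E[H_m(X)\sigma^\alpha(X)]$ and let $q$ be the least $m\ge1$ with
$J(m)\ne0$. For $1\le m<q$, $c_m(y)=0$ for large $y$. (This is condition (H)
of \cite{KS}; it is void if $q=1$.) Set $b_n=d_{n,q}J(q)/J(0)$.
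\item \emph{The volatility carries the tail.} The tail of $\sigma(X)$ is
regularly varying with index $-\alpha$, and
$0<\E Z_+^{\alpha+\epsilon}<\infty$. Either $\sigma$ is nondecreasing and
$q=1$, or $\sigma$ is even and nondecreasing on $[0,\infty)$ and $q=2$. Set
$b_n=d_{n,q}\{2\log(n/k)\}^{q/2}$.
\end{enumerate}

\begin{cor}\label{cor:explicit}
Assume \eqref{eq:lrd}, one of {\rm(D1), (D2)} and one of {\rm(A), (B)}. Let
$k\to\infty$ and $k/n\to0$. If $q(1-H)>1/2$, then $s_n=0$ for large $n$. If
$q(1-H)\le1/2$, then $s_n\asymp\sqrt k\,|b_n|$ and, on a suitable probability
space, uniformly in $s\ge0$,
\begin{equation}\label{eq:expansion}
 e_n(s)=k^{-1/2}W_n(T(s))+b_n\,\omega_{n,q}\,T(s)+o_P(k^{-1/2}+|b_n|),
\end{equation}
where $W_n$ is independent of $\omega_{n,q}$ and converges weakly to a
standard Brownian motion.
\end{cor}

\subsubsection*{Remarks}
\begin{enumerate}[-]
\item In case (A), \eqref{eq:expansion} contains both limits of
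\cite[Theorem 2.2]{KS}, as well as the critical zone and the case
$q(1-H)=1/2$. If $q(1-H)<1/2$, the condition $k\rho_n^q\to0$ is necessary and
sufficient for \emph{all} statistics of the values above $u_n$ to behave as
under independence. In case (B), the factor $\{2\log(n/k)\}^{1/2}$ agrees
with the one found for Gaussian exceedance counts in
\cite[Corollary 3.13]{SOS}.
\item Under \eqref{eq:lrd} and (D2), the bounds \eqref{eq:condmom} and
\eqref{eq:dnm} below give $s_n^2\le Ck\rho_n\log(n/k)$ for $1\le k\le n/2$,
whatever $\sigma$ and $Z$ are.
\item Suppose only that $\bar F_Z$ is regularly varying with index $-\alpha$
and that the moment condition of (D1) holds. Cut $(u_n,\infty)$ into $L_n$
intervals, each of $F$-measure at least $c\bar F(u_n)/L_n$, and replace $Y_j$
by the number of its interval, or by $0$ if $Y_j\le u_n$. For the new
observations, \eqref{eq:square} below gives
\[
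 \Delta(0)\le CL_n\,\E\bar F_Z^2(u_n/\sigma(X))/\bar F(u_n)\le CL_n(k/n)^\kappa .
\]
The constants in Theorem \ref{thm:cox} and in the proof of Theorem
\ref{thm:dich} do not depend on $Q$. Hence, if $L_n(k/n)^\kappa\to0$, Theorem
\ref{thm:dich} holds for the restrictions of $e_n,e_n^\circ$ to the grid. The
error in (i) becomes $C\{L_n(k/n)^\kappa\}^{1/2}$, and $c_m$ is replaced by
its averages over the intervals. This applies under the hypotheses of
\cite[Theorem 2.2]{KS} alone.
\end{enumerate}

\subsection{Random levels}\label{sec:random}
Now let $k$ be an integer with $k\to\infty$ and $k/n\to0$, and let
$n\bar F(u_n)=k$. Write $Y_{1:n}\le\dots\le Y_{n:n}$ for the order
statistics. The process with random levels,
\[
 \hat e_n^*(s)=\frac1k\sum_{j=1}^n1_{\{Y_j>Y_{n-k:n}(1+s)\}}-T(s),
\]
carries the same information as the vector
$R_n=(Y_{n-i+1:n}/Y_{n-k:n})_{1\le i\le k}$ (defined arbitrarily if
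$Y_{n-k:n}\le0$). Let $R_n^\circ$ be this vector for an i.i.d.\ sample from
$F$. Let $P_k(\alpha)$ be the law of the decreasing rearrangement of $k$
i.i.d.\ variables with tail $x^{-\alpha}$, $x\ge1$. We use the second order
condition of \cite{Drees,KS}.

\paragraph{Assumption (SO)} A random variable $U$ satisfies (SO) if
\[
 \pr(U>z)=c\,z^{-\alpha}\exp\int_1^z\frac{\eta(s)}s\dd s\quad(z>0),
 \qquad|\eta|\le C\eta^*,
\]
where $\eta^*$ is bounded, nonincreasing, regularly varying with index
$-\alpha\beta\le0$, and tends to $0$.

\medskip
If $Z$ satisfies (SO), it satisfies the density condition of (D1).

\begin{thm}\label{thm:light}
Assume that $Z$ satisfies {\rm(SO)} and that
$0<\E\sigma^{\alpha(1+\beta)+\epsilon}(X)<\infty$ for some $\epsilon>0$. Let
$\kappa$ be as in {\rm(D1)}.
\begin{enumerate}[\rm(i)]
\item $\tv(R_n,P_k(\alpha))\le
C\{\sqrt k\,\eta^*(u_n)+(k/n)^{\kappa/2}+\mathrm e^{-ck}\}$.
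\item Assume also \eqref{eq:lrd}, and that $\ell_Z(z)=z^{\alpha+1}g_Z(z)$ is
continuously differentiable on $(0,\infty)$ with
$|z\ell_Z'(z)|\le C\eta^*(z)\ell_Z(z)$. Then
\[
 \tv(R_n,R_n^\circ)\le
 C\{\sqrt{k\rho_n}\,\eta^*(u_n)+(k/n)^{\kappa/2}+\mathrm e^{-ck}\}.
\]
\end{enumerate}
\end{thm}

By Donsker's theorem, (i) implies \cite[Theorem 2.6]{KS}, which requires (H)
and a moment of order above $2\alpha(1+\beta)$. The situation is different in
case (B). Put
\[
 v_n=q\,\{2\log(n/k)\}^{q/2-1}d_{n,q}.
\]

\begin{thm}\label{thm:heavy}
Assume \eqref{eq:lrd}, {\rm(D2)} and {\rm(B)} with $q(1-H)\le1/2$. Suppose
that $\sigma(X)$ satisfies {\rm(SO)}, that
$\E Z_+^{\alpha(1+\beta)+\epsilon}<\infty$ for some $\epsilon>0$, and that
$\sqrt k\,\eta^*(u_n)\to0$. Then
\[
 \tv(R_n,P_k(\alpha))\to0\quad\text{if and only if}\quad\sqrt k\,v_n\to0,
\]
and the distance tends to $1$ if $\sqrt k\,v_n\to\infty$. If $\sqrt k\,v_n$
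is bounded, the law of $R_n$ is at distance $o(1)$ from the mixture
$\E P_k(\alpha\exp(-v_n\omega_{n,q}))$.
\end{thm}

In the critical zone, the largest observations thus look like a Pareto sample
with a random index.

\subsection{Tail index estimation}\label{sec:hill}
The Hill estimator
$\hat\gamma_n=k^{-1}\sum_{i=1}^k\log(Y_{n-i+1:n}/Y_{n-k:n})$ is a function of
$R_n$. Let $\Phi$ be the standard normal distribution function.

\begin{cor}\label{cor:hill}
\begin{enumerate}[\rm(i)]
\item Under the assumptions of Theorem {\rm\ref{thm:light}(i)},
\[
 \sup_x\bigl|\pr\bigl(\sqrt k(\hat\gamma_n/\gamma-1)\le x\bigr)-\Phi(x)\bigr|
 \le C\{k^{-1/2}+\sqrt k\,\eta^*(u_n)+(k/n)^{\kappa/2}\}.
\]
\item Under the assumptions of Theorem {\rm\ref{thm:heavy}}, on a suitable
probability space,
\[
 \hat\gamma_n/\gamma-1=k^{-1/2}\cN_n+v_n\,\omega_{n,q}+o_P(k^{-1/2}+v_n),
\]
where $\cN_n$ is independent of $\omega_{n,q}$ and asymptotically standard
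normal.
\end{enumerate}
\end{cor}

\subsection{Second order conditions}\label{sec:so}
The first assertion of the next proposition is contained in
\cite[Proposition 2.8]{KS}. The second extends it to conditional
expectations.

\begin{prop}\label{prop:so}
Let $U$ satisfy {\rm(SO)} and be independent of $(A,\Theta)$, where $A\ge0$,
$\pr(A>0)>0$ and, for some $\epsilon\in(0,\alpha)$,
\[
 \E[(1+|\Theta|)(A^{\alpha-\epsilon}\vee A^{\alpha(1+\beta)+\epsilon})]<\infty .
\]
Then $AU$ has a density $g$ on $(0,\infty)$ and, as $y\to\infty$,
\[
 \frac{yg(y)}{\pr(AU>y)}=\alpha+O(\eta^*(y)),\qquad
 \E[\Theta\mid AU=y]=\frac{\E[\Theta A^\alpha]}{\E A^\alpha}+O(\eta^*(y)).
\]
\end{prop}

\paragraph{Examples} Let $\{X_j\}$ be fractional Gaussian noise, so that
$d_{n,1}\sim n^{H-1}$.

Take $\sigma(x)=\mathrm e^x$ and Student noise with $\alpha$ degrees of
freedom. Then $\beta=2/\alpha$ and $\kappa=1$. The range covered by
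\cite[Theorem 2.6]{KS} is $k=o(n^{2\beta/(2\beta+1)})$. Theorem
\ref{thm:light}(ii) gives $\tv(R_n,R_n^\circ)\to0$ for
\[
 k=o\bigl(n^{(2\beta+2-2H)/(2\beta+1)}\bigr).
\]
This includes the order of $k$ that balances the bias and the variance of the
Hill estimator. It also covers every rule which uses $R_n$ to select a
smaller number of extremes.

Now take $Y_j=\{1-\Phi(X_j)\}^{-\gamma}$, which is exactly Pareto, and
$k\le n^{1-\delta}$ for some $\delta>0$. Then $e_n$ is asymptotically
indistinguishable from its i.i.d.\ version if and only if
$k=o(n^{2-2H}/\log n)$. The same holds for $\hat e_n^*$ if and only if
$k=o(n^{2-2H}\log n)$. Random levels therefore gain only a factor $\log^2n$,
and for larger $k$ the error of $\hat\gamma_n$ is of exact order
$n^{H-1}/\sqrt{\log n}$. For $Y_j=\{2-2\Phi(|X_j|)\}^{-\gamma}$ with $H>3/4$
and $k\rho_n^2\to\infty$, the error is of order $\rho_n$ and has a Rosenblatt
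limit.

\section{Proofs}\label{sec:proofs}
\subsection{Gaussian long memory sequences}
We use the following facts. Under (G), if $a$ is square integrable and
orthogonal to the polynomials of degree less than $m$, then
\begin{equation}\label{eq:cov}
 |\E\,a(V_0)a(V_j)|\le\varrho(j)^m\,\E a^2(V_0).
\end{equation}
If $P\neq0$ is a polynomial of degree at most $M\ge1$ in jointly Gaussian
variables, then for $l\ge2$ and $t>0$,
\begin{equation}\label{eq:poly}
 \|P\|_l\le C_{l,M}\|P\|_2,\qquad \pr(|P|\le t\|P\|_2)\le C_Mt^{1/M}.
\end{equation}
For \eqref{eq:cov} and the first bound in \eqref{eq:poly}, see
\cite[Chapters 4 and 5]{Janson}. The second bound is the inequality of
Carbery and Wright \cite{CW}. For any event $D$ we have
$\pr(|X|>t\mid D)\le2\mathrm e^{-t^2/2}/\pr(D)$, whence
\begin{equation}\label{eq:condmom}
 \E[|H_m(X)|^l\mid D]\le C_{l,m}\{\log(\mathrm e/\pr(D))\}^{lm/2}.
\end{equation}
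Finally, $m!\,n^2d_{n,m}^2=nr^{2m}+\sum_{i\ne j}\rho_{i-j}^m$. Under
\eqref{eq:lrd}, Karamata's theorem therefore gives
\begin{equation}\label{eq:dnm}
 d_{n,1}^2\asymp\rho_n,\qquad d_{n,m'}=O(n^{-c}d_{n,m})\quad(1\le m<m'\le M).
\end{equation}

We also need Potter's bound \cite[Theorem 1.5.6]{BGT} in the following form.
Let $G$ be positive, bounded, nonincreasing and regularly varying with index
$-a\le0$. For $\epsilon>0$ and all large $y$,
\begin{equation}\label{eq:potter}
 G(y/x)\le C\,G(y)\,(x^{a-\epsilon}\vee x^{a+\epsilon}),\qquad x>0 .
\end{equation}
(If $y/x$ is below the threshold $y_0$ of Potter's bound, use
$G(y/x)\le CG(y_0)$ and $y/y_0<x$.)

\subsection{Poisson approximation}
If two finite measures have densities $a,b$ with respect to $\nu$, the
Hellinger affinity of the corresponding Poisson laws is
$\exp\{-\frac12\int(\sqrt a-\sqrt b)^2\dd\nu\}$; see
\cite[Section 3.2]{Reiss93}. Hence
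\begin{equation}\label{eq:hell}
 \tv^2(\Po(a\nu),\Po(b\nu))\le\int(\sqrt a-\sqrt b)^2\dd\nu .
\end{equation}
Bounds of the next type, in sharper form, are due to Roos
\cite{Roos99,Roos17}. We give a short proof by the Charlier--Parseval method
of \cite{ZH}.

\begin{lem}\label{lem:poisson}
Let $Y_1,\dots,Y_n$ be independent real random variables and $S$ a Borel set.
Let $\mu=\sum_j\pr(Y_j\in\cdot\cap S)$, let $f_j$ be the density of the $j$th
summand with respect to $\mu$, and put $t=\sum_j\int f_j^2\dd\mu$. Then
\[
 \tv\Bigl(\sum_j\delta_{Y_j}1_{\{Y_j\in S\}},\ \Po(\mu)\Bigr)\le2\sqrt t .
\]
If the $Y_j$ are i.i.d., then $t=\pr(Y_1\in S)$.
\end{lem}

\begin{proof}
We may assume $t<1/4$. The events determined by the counts in a finite
partition of $S$ form a generating algebra. It is therefore enough to bound
the distance for the vector $N$ of counts in a partition $S_1,\dots,S_L$ with
$\mu_i=\mu(S_i)>0$. Put $p_{ji}=\pr(Y_j\in S_i)$. By the Cauchy--Schwarz
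inequality, $\sum_{j,i}p_{ji}^2/\mu_i\le t$.

Define the Charlier polynomials $C_{\mathbf m}$, for multi-indices
$\mathbf m$, by
\[
 \prod_i\mathrm e^{-\mu_iz_i}(1+z_i)^{x_i}
 =\sum_{\mathbf m}C_{\mathbf m}(x)\,z^{\mathbf m}/\mathbf m!\,.
\]
They form a complete orthogonal system for the product of the Poisson laws
with means $\mu_i$, and their squared norms are
$\mathbf m!\,\mu^{\mathbf m}$. If $\chi^2$ denotes the chi-square divergence
of the law of $N$ from this product, Parseval's identity reads
\[
 1+\chi^2=\sum_{\mathbf m}\frac{\{\E C_{\mathbf m}(N)\}^2}{\mathbf m!\,\mu^{\mathbf m}} .
\]
By independence, with $a_j=\sum_ip_{ji}z_i$,
\[
 \Psi(z):=\sum_{\mathbf m}\E C_{\mathbf m}(N)\frac{z^{\mathbf m}}{\mathbf m!}
 =\prod_{j=1}^n(1+a_j)\mathrm e^{-a_j}.
\]
Let the $z_i$ be independent circular complex Gaussian variables with
$\E|z_i|^2=1/\mu_i$. The monomials $z^{\mathbf m}$ are then orthogonal with
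squared norms $\mathbf m!\,\mu^{-\mathbf m}$, so $1+\chi^2=\E|\Psi(z)|^2$. For
complex $a$,
\[
 |(1+a)\mathrm e^{-a}|^2=(1+2\operatorname{Re}a+|a|^2)\,
 \mathrm e^{-2\operatorname{Re}a}\le\mathrm e^{|a|^2}.
\]
Now $\sum_j|a_j|^2$ is a nonnegative Hermitian form in the standard variables
$\sqrt{\mu_i}z_i$, and its eigenvalues $t_i$ have sum at most $t$. Thus
$1+\chi^2\le\prod_i(1-t_i)^{-1}\le(1-t)^{-1}$. The lemma follows from
$4\tv^2\le\chi^2$.
\end{proof}

\subsection{Decomposition of the intensity and proof of Theorem
\ref{thm:cox}}
As in \cite{KS}, we condition on the Gaussian sequence. Given $\cV$, the mean
measure of $N_n^u$ has density $\sum_jf(V_j,y)$ with respect to $F$. Write
\[
 \frac1n\sum_{j=1}^nf(V_j,y)=1+\lambda_n(y)+\theta_n(y),
\]
and let $l=2M+2$. We claim that, for $F$-almost all $y>u$,
\begin{equation}\label{eq:two}
 \E\theta_n^2(y)\le\frac{Cw(y)}n,\qquad
 \E\lambda_n^l(y)\le\frac{Cw(y)^{1/2}}n\le\frac{Cw(y)}n .
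\end{equation}
The first bound follows from \eqref{eq:cov} with $m=M+1$. For the second, let
$P$ be a polynomial of degree at most $M$ with $\|P(V_0)\|_2=1$. Since
$f(\cdot,y)$ is a probability density with respect to the Gaussian measure,
the inequalities of Jensen and Cauchy--Schwarz and \eqref{eq:poly} give
\[
 |\E P(V_0)f(V_0,y)|^l\le\E[P^l(V_0)f(V_0,y)]\le Cw(y)^{1/2}.
\]
Taking $P$ proportional to $f_M(\cdot,y)$ yields
$\|f_M(V_0,y)\|_2^l\le Cw(y)^{1/2}$. By \eqref{eq:cov} with $m=1$ and
H\"older's inequality,
\[
 \E\lambda_n^2(y)\le\|f_M(V_0,y)\|_2^2\ \frac1n\sum_{|j|<n}\varrho(j)
 \le Cn^{-1/(M+1)}\|f_M(V_0,y)\|_2^2 .
\]
Raising this to the power $M+1$ and using \eqref{eq:poly} proves
\eqref{eq:two}.

Consider the $\cV$-measurable random sets
\[
 B=\{y>u:|\lambda_n(y)|\vee|\theta_n(y)|>1/4\},\qquad S=(u,\infty)\setminus B .
\]
On $B$ we have $1+|\lambda_n|+|\theta_n|\le C(\lambda_n^l+\theta_n^2)$.
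Hence, under either of the two conditional laws in the theorem, the
probability of a point in $B$ is at most
$Cn\int_u^\infty(\lambda_n^l+\theta_n^2)\dd F$. By \eqref{eq:two}, this has
expectation at most $C\Delta(u)$.

On $S$ we have $1+\lambda_n+\theta_n\ge1/2$. Apply Lemma \ref{lem:poisson}
conditionally on $\cV$. The restriction of $N_n^u$ to $S$ is within
$2\sqrt t$ of a Poisson process with density $n(1+\lambda_n+\theta_n)$, where
\[
 t\le\frac2n\sum_{j=1}^n\int_u^\infty f^2(V_j,y)F(\mathrm dy),
 \qquad\E t\le2\Delta(u).
\]
By \eqref{eq:hell}, deleting $\theta_n$ from this density costs at most
$(n\int_u^\infty\theta_n^2\dd F)^{1/2}$. By \eqref{eq:two}, this has
expectation at most $C\Delta(u)^{1/2}$. Since we may assume $\Delta(u)\le1$,
adding the three bounds proves the theorem. \qed

\medskip
We shall also use the theorem as a coupling. Put
$\Lambda_n(y)=\mu_n^u((y,\infty))$. On a suitable probability space there is
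a unit rate Poisson process $\Pi$, independent of $\cV$, such that with
probability at least $1-C\Delta(u)^{1/2}$,
\begin{equation}\label{eq:coupling}
 N_n^u((y,\infty))=\Pi(\Lambda_n(y))\quad\text{for all }y\ge u .
\end{equation}
We set $W_n(x)=k^{-1/2}\{\Pi(kx)-kx\}$. If $k\to\infty$, this process
converges weakly to a Brownian motion, and so is asymptotically
equicontinuous on compact sets.

\subsection{Proof of Proposition \ref{prop:delta}}
In both cases the $Y_j$ are independent given $\cV$, and
$\varrho(j)=|\rho_j|/r^2$ for $j\ne0$. Hence (G) holds.

Assume (D1) and put $\tau(z)=zg_Z(z)\le C\bar F_Z(z)$. Given $X$, the density
of $Y$ at $y>0$ is $\tau(y/\sigma(X))/y$, read as $0$ if $\sigma(X)=0$. By
Fatou's lemma, the density $g$ of $Y$ satisfies $yg(y)\ge c\bar F_Z(y)$ for
large $y$. By \eqref{eq:potter},
\begin{equation}\label{eq:square}
 \E\bar F_Z^2(y/\sigma(X))\le\E\bar F_Z^{1+\kappa}(y/\sigma(X))
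 \le C\bar F_Z^{1+\kappa}(y).
\end{equation}
Thus $w(y)g(y)=\E\tau^2(y/\sigma(X))/(y^2g(y))\le C\bar F_Z^\kappa(y)/y$.
Karamata's theorem and Breiman's lemma give $\Delta(u)\le C\bar F(u)^\kappa$.
Moreover $\E[H_m(X)f(X,y)]=c_m(y)$.

Assume (D2). The density of $X$ given $V_0=v$, relative to the standard
Gaussian law, is Mehler's kernel $K(x,v)=\sum_mr^mH_m(x)H_m(v)/m!$. Therefore
$f(v,y)=\E[K(X,v)\mid Y=y]$ and $\E[H_m(V_0)f(V_0,y)]=r^mc_m(y)$. Mehler's
formula gives
\[
 \E K^2(x,V_0)=\sum_m\frac{r^{2m}H_m^2(x)}{m!}
 =(1-r^4)^{-1/2}\exp\Bigl(\frac{r^2x^2}{1+r^2}\Bigr).
\]
By the inequalities of Jensen and H\"older,
\[
 \Delta(u)\le C\,\E\Bigl[\exp\Bigl(\frac{r^2X^2}{1+r^2}\Bigr)1_{\{Y>u\}}\Bigr]
 \le C\bar F(u)^\kappa ,
\]
because $r^2/(1+r^2)<(1-\kappa)/2$.

In both cases $f_M(v,y)=\sum_{m=1}^Mr^mc_m(y)H_m(v)/m!$, which gives the
formula for $\lambda_n$. \qed

\subsection{Proof of Theorem \ref{thm:dich}}
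Write $\Delta_n=\Delta(u_n)\to0$. Let $P_n^0$ be the Poisson law with mean
measure $nF$ on $(u_n,\infty)$, and let $P_n^1=\E\,\Po(\mu_n^{u_n})$. By
Theorem \ref{thm:cox}, Lemma \ref{lem:poisson} and $\bar F(u_n)\le\Delta_n$,
\[
 |\tv(e_n,e_n^\circ)-\tv(P_n^1,P_n^0)|\le C\Delta_n^{1/2}.
\]
Since $|\sqrt{(1+x)_+}-1|\le|x|$ and
$n\E\int_{u_n}^\infty\lambda_n^2\dd F=s_n^2$, part (i) follows from
\eqref{eq:hell}. This also settles the case $M=0$.

Let $E_n=\{y>u_n:w(y)\le n\}$. Outside $E_n$, \eqref{eq:two} gives
$n(1+\E\lambda_n^2(y))\le Cw(y)$. Restricting both processes to $E_n$
therefore changes their distance by $O(\Delta_n)$, and we do so. Put
\[
 \psi_n=(d_{n,m}c_m1_{E_n})_{m\le M},\qquad
 \Gamma_n'=n\int\psi_n\psi_n^\top\dd F,\qquad
 S_n=\int\psi_n\dd(N-nF),
\]
where $N$ is the canonical point process. On $E_n$ we have
$|\psi_n(y)|^2=\E\lambda_n^2(y)$. Hence, by \eqref{eq:two},
\begin{equation}\label{eq:small}
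 \sup_y|\psi_n(y)|\to0,\qquad\Gamma_n'-\Gamma_n\to0 .
\end{equation}
It suffices to argue along subsequences of the following two types.

\subsubsection*{The critical and i.i.d.\ zones}
Suppose that $\Gamma_n\to\Gamma$ and that $\omega_n$ converges in law to
$\omega$. By \eqref{eq:poly}, $\omega$ has identity covariance matrix. Work
under $P_n^0$. By \eqref{eq:small},
\[
 \log\E\mathrm e^{\mathrm ia^\top S_n}
 =n\int(\mathrm e^{\mathrm ia^\top\psi_n}-1-\mathrm ia^\top\psi_n)\dd F
 \to-\tfrac12a^\top\Gamma a ,
\]
so $S_n$ converges in law to $\Gamma^{1/2}\cN$. Also
$\int\psi_n\psi_n^\top\dd N\to\Gamma$ in probability, since the entries have
variance at most $\sup|\psi_n|^2s_n^2$.

Let $L_n(a)$ be the likelihood ratio of the Poisson law with density
$n(1+a^\top\psi_n)_+$ with respect to $P_n^0$. For fixed $A$, Taylor's formula
gives, uniformly in $|a|\le A$,
\begin{align*}
 \log L_n(a)&=\int\log(1+a^\top\psi_n)\dd N-n\int a^\top\psi_n\dd F\\
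 &=a^\top S_n-\tfrac12a^\top\Gamma a+o_P(1).
\end{align*}
If $\pr(|\omega|=A)=0$, it follows that
$\int_{|a|\le A}L_n(a)\pr(\omega_n\in\mathrm da)$ converges in law to
\[
 \int_{|a|\le A}\exp\bigl(a^\top\Gamma^{1/2}\cN-\tfrac12a^\top\Gamma a\bigr)
 \pr(\omega\in\mathrm da).
\]
Without the restriction $|a|\le A$, these two integrals are the likelihood
ratios of $P_n^1$ to $P_n^0$ and of $\cN+\Gamma^{1/2}\omega$ to $\cN$. The
restriction changes each by at most $M/A^2$ in $L^1$. For a likelihood ratio
$L$, the total variation distance equals $\E(1-L)_+$. Hence
\[
 \tv(P_n^1,P_n^0)\to\tv(\cN+\Gamma^{1/2}\omega,\cN).
\]
By Scheff\'e's lemma, the right side of (ii) has the same limit. This limit
is less than $1$. By characteristic functions, it vanishes exactly when
$\Gamma^{1/2}\omega=0$ almost surely, that is, when $\Gamma=0$.

\subsubsection*{The long memory zone}
Suppose that $s_n\to\infty$. Choose $m=m_n$ with $\Gamma_n'(m,m)\to\infty$,
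and consider the statistic $S_{n,m}/\Gamma_n'(m,m)^{1/2}$. Under $P_n^0$ it
has mean $0$ and variance $1$. By \eqref{eq:small},
$\sup_{E_n}|\lambda_n|\le1$ with probability tending to one. On that event,
under $\Po(\mu_n^{u_n})$, the statistic has variance at most $2$ and mean
\[
 A_n=(\Gamma_n'\omega_n)_m/\Gamma_n'(m,m)^{1/2}.
\]
This is a Gaussian polynomial of degree at most $M$ with
$\E A_n^2\ge\Gamma_n'(m,m)$. By \eqref{eq:poly}, $|A_n|\to\infty$ in
probability, so $\tv(P_n^1,P_n^0)\to1$. The same argument, with the statistic
$x\mapsto(\Gamma_n^{1/2}x)_m/\Gamma_n(m,m)^{1/2}$, shows that the right side
of (ii) tends to $1$. This proves (ii) and (iii). \qed

\subsection{Proof of Corollary \ref{cor:explicit}}
For $m<q$ we have $c_m=0$ on $(u_n,\infty)$ when $n$ is large, by assumption
in case (A) and by symmetry in case (B). If $q(1-H)>1/2$, then $q>M$ and
$s_n=0$. So let $q\le M$, and put $\bar c_m(y)=\E[H_m(X)\mid Y>y]$.

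In case (A), dominated convergence and \eqref{eq:potter} show that
$\bar c_q(y)\to J(q)/J(0)$ and that $\E[H_q^2(X)\mid Y>y]$ is bounded.

In case (B), let $G$ be the tail of $\sigma(X)$, so that $\bar F\asymp G$. By
\eqref{eq:potter}, for any $\epsilon'>0$,
\begin{equation}\label{eq:lawZ}
 \pr(Z\in\mathrm dz\mid Y>y)\le
 C(z^{\alpha-\epsilon'}\vee z^{\alpha+\epsilon'})\pr(Z\in\mathrm dz),\qquad z>0 .
\end{equation}
Thus, given $Y>y$, the variables $\log Z$, $\log(Y/y)$ and $\log(\sigma(X)/y)$
have bounded moments of every order. Let $X'=X$ if $q=1$ and $X'=|X|$ if
$q=2$, and let $G_0$ be the tail of $X'$. By monotonicity,
$\delta y<\sigma(X)\le y/\delta$ implies
$G(y/\delta)\le G_0(X')\le G(\delta y)$. Hence
$X'/\{2\log(1/\bar F(y))\}^{1/2}\to1$ in conditional probability. With
\eqref{eq:condmom}, this gives
$\bar c_q(y)\sim\{2\log(1/\bar F(y))\}^{q/2}$.

In both cases, therefore, $|\bar c_q|$ is slowly varying,
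$b_n\sim d_{n,q}\bar c_q(u_n)$ and, by Jensen's inequality,
\[
 \bar c_q^2(y)\le\E[c_q^2(Y)\mid Y>y]\le\E[H_q^2(X)\mid Y>y]\le C\bar c_q^2(y).
\]
So $\Gamma_n(q,q)\asymp kb_n^2$. For $m>q$, \eqref{eq:condmom} and
\eqref{eq:dnm} give
\begin{equation}\label{eq:higher}
 d_{n,m}^2\,\E[c_m^2(Y)\mid Y>u_n]=O(n^{-c}d_{n,q}^2).
\end{equation}
Hence $s_n^2\asymp kb_n^2$.

Now use \eqref{eq:coupling} with $u=u_n$, and put
$a_n(s)=\Lambda_n(u_n(1+s))/k$. With probability tending to one,
$e_n=k^{-1/2}W_n\circ a_n+a_n-T_n$. The negative part of $1+\lambda_n$ is at
most $\lambda_n^l$. So by \eqref{eq:two}, \eqref{eq:higher} and Potter's
bound, uniformly in $s$,
\begin{align*}
 a_n(s)-T_n(s)&=T_n(s)\sum_{m=q}^Md_{n,m}\omega_{n,m}\bar c_m(u_n(1+s))+O_P(1/k)\\
 &=b_n\omega_{n,q}T(s)+o_P(k^{-1/2}+|b_n|).
\end{align*}
Since $b_n\to0$, $a_n\to T$ uniformly in probability. The equicontinuity of
$W_n$ now gives \eqref{eq:expansion}. \qed

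\subsection{Proof of Theorem \ref{thm:light}}
In this subsection and the next, $u$ solves $n\bar F(u)=2k$, so that
$u\asymp u_n$. Let $g$ be the density of $Y$ on $(0,\infty)$, and put
$\pi(y)=\alpha\bar F(u)u^\alpha y^{-\alpha-1}$. In both subsections
Proposition \ref{prop:so} applies, and shows that
$\tilde\eta(y)=\alpha-yg(y)/\bar F(y)$ is $O(\eta^*(y))$. Since
$g(y)/\pi(y)=(1-\tilde\eta(y)/\alpha)\exp\int_u^y\tilde\eta(s)s^{-1}\dd s$,
for large $n$ we get
\begin{equation}\label{eq:gpi}
 |g(y)/\pi(y)-1|\le C\eta^*(u)(y/u)^{\alpha/4},\qquad y>u .
\end{equation}

A Poisson process on $(0,\infty)$ with Lebesgue density $ay^{-\alpha'-1}$ is
the image of a unit rate process under a power map. The first $k$ arrival
times of the latter, divided by the next one, are uniform order statistics.
This and Chernoff's bound give the following fact.
\begin{enumerate}
\item[($*$)] The ratio vector of the $k+1$ largest points has law
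$P_k(\alpha')$, whatever $a$ is. If the mean measure of $(u,\infty)$ is at
least $5k/4$, these points all exceed $u$, except with probability at most
$\mathrm e^{-ck}$.
\end{enumerate}

Put $\bar\lambda_n=\sum_md_{n,m}\omega_{n,m}J(m)/J(0)$ and
$\zeta_n=\sum_md_{n,m}|\omega_{n,m}|$. Both vanish under weak dependence.
Proposition \ref{prop:so} with $(U,A,\Theta)=(Z,\sigma(X),H_m(X))$ gives
\begin{equation}\label{eq:flat}
 \sup_{y>u}|\lambda_n(y)-\bar\lambda_n|\le C\eta^*(u)\zeta_n .
\end{equation}
Under \eqref{eq:lrd} we have $\E\zeta_n^2\le C\rho_n$. By \eqref{eq:poly},
the event $\{|\bar\lambda_n|\le1/4\}$ has probability at least $1-C/n$. We
argue conditionally on $\cV$, on this event.

By \eqref{eq:gpi} and \eqref{eq:flat},
\[
 n\int_u^\infty\Bigl(\sqrt{(1+\lambda_n)_+g}-\sqrt{(1+\bar\lambda_n)\pi}\Bigr)^2\dd y
 \le Ck\eta^*(u)^2(1+\zeta_n^2).
\]
The density $n(1+\bar\lambda_n)\pi$ has mass at least $3k/2$ on $(u,\infty)$.
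Theorem \ref{thm:cox}, Proposition \ref{prop:delta}, \eqref{eq:hell} and
($*$) now prove (i).

For (ii), put
$\ell_Y(y)=y^{\alpha+1}g(y)=\E[\sigma^\alpha(X)\ell_Z(y/\sigma(X))]$. By
Fubini's theorem and \eqref{eq:potter}, for large $y$ this function is
absolutely continuous, and
\[
 |y\ell_Y'(y)|\le Cy^\alpha\,\E[(\eta^*\bar F_Z)(y/\sigma(X))]
 \le Cy^\alpha\eta^*(y)\bar F_Z(y)\le C\eta^*(y)\ell_Y(y).
\]
Let $b=(1+\bar\lambda_n)^\gamma$ and $g_b(y)=g(y/b)/b$. Uniformly in $y>u$,
\[
 \frac{g_b(y)}{g(y)}=b^\alpha\frac{\ell_Y(y/b)}{\ell_Y(y)}
 =1+\bar\lambda_n+O(\eta^*(u)|\bar\lambda_n|).
\]
By \eqref{eq:flat} and \eqref{eq:hell}, $\Po(\mu_n^u)$ is within
$C\sqrt k\,\eta^*(u)\zeta_n$ of the Poisson law with density $ng_b$ on
$(u,\infty)$. By Lemma \ref{lem:poisson}, the latter is within $C\sqrt{k/n}$
of the law of the values above $u$ among $bY_1^\circ,\dots,bY_n^\circ$, where
the $Y_j^\circ$ are i.i.d.\ with law $F$. The number of these values is
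binomial with mean at least $5k/4$, so it exceeds $k$ except with probability
at most $\mathrm e^{-ck}$. Their ratio vector is then $R_n^\circ$, whatever
$b$ is. Taking expectations and using Theorem \ref{thm:cox} proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:heavy} and Corollary \ref{cor:hill}}
Under $P_k(\alpha)$, $k\hat\gamma_n/\gamma$ is a sum of $k$ independent
standard exponential variables. So Corollary \ref{cor:hill}(i) follows from
Theorem \ref{thm:light}(i) and the Berry--Esseen theorem. From now on we
assume the hypotheses of Theorem \ref{thm:heavy}.

\subsubsection*{Expansion of the intensity}
Let $\pr_u=\pr(\cdot\mid Y>u)$, let $\|\varphi\|_u$ be the norm of
$\varphi(Y)$ in $L^2(\pr_u)$ for a fixed function $\varphi$, and put
$B_n=v_n\omega_{n,q}$. We show that
\begin{equation}\label{eq:tilt}
 (1+\lambda_n(y))_+=1+\bar\lambda_n+\alpha B_n\log(y/u)+\delta_n(y),
 \qquad\|\delta_n\|_u=o_P(v_n),
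\end{equation}
for some $\cV$-measurable $\bar\lambda_n=o_P(1)$.

Let $G$, $X'$ and $G_0$ be as in the proof of Corollary \ref{cor:explicit}.
Define $h$ by $h(-\log G_0(x))=H_q(x)$. By Mills' ratio,
$h'(t)\sim q(2t)^{q/2-1}$ as $t\to\infty$. Put $t_y=-\log G(y)$. Since $G$ is
continuous on $(0,\infty)$, we have $H_q(X)=h(t_{\sigma(X)})$ almost surely
on $\{\sigma(X)>0\}$. By (SO), $|t_{ux}-t_u|\le C|\log x|$, and
$t_{ux}-t_u\to\alpha\log x$ locally uniformly in $x>0$. Consider
\[
 D=\frac{H_q(X)-h(t_u)}{h'(t_u)}-\alpha\log\frac{\sigma(X)}u .
\]
Recall that $\log(\sigma(X)/u)$ has bounded moments under $\pr_u$. By the
mean value theorem, $D\to0$ in $\pr_u$-probability. On $\{\sigma(X)>\sqrt u\}$
we have $|D|\le C|\log(\sigma(X)/u)|$, because $t_{\sqrt u}\sim t_u/2$. The
complementary event forces $Z>\sqrt u$, so its $\pr_u$-probability is
$O(u^{-c})$ by \eqref{eq:lawZ}. By \eqref{eq:condmom}, the fourth moment of
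$D$ is at most a power of $\log u$. It follows that $D\to0$ in $L^2(\pr_u)$.

Now write $\log(\sigma(X)/u)=\log(Y/u)-\log Z$ and condition on $Y$. By
Proposition \ref{prop:so} with
$(U,A,\Theta)=(\sigma(X),Z_+,1_{\{Z>0\}}\log Z)$, the function
$\E[\log Z\mid Y=y]$ has a finite limit. Therefore
\[
 \|c_q-a_u-\alpha h'(t_u)\log(\cdot/u)\|_u=o(h'(t_u))
\]
for constants $a_u=O(\log n)$. We have $h'(t_u)d_{n,q}\sim v_n$, and the
terms of $\lambda_n$ with $m>q$ are negligible by \eqref{eq:higher} at the
level $u$. This proves \eqref{eq:tilt} for $1+\lambda_n$, with
$\bar\lambda_n=a_ud_{n,q}\omega_{n,q}$. To pass to the positive part, note
that $x\mapsto x_+$ is a contraction. Moreover, if $|\bar\lambda_n|\le1/2$,
the negative part of $1+\bar\lambda_n+\alpha B_n\log(y/u)$ is at most
$CB_n^2\log^2(y/u)$, whose norm is $O_P(v_n^2)$.

\subsubsection*{Approximation by Pareto samples}
Suppose that $\sqrt k\,v_n$ is bounded. Put $\alpha'=\alpha\mathrm e^{-B_n}$
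and $\varphi_n(y)=(1+\bar\lambda_n)(y/u)^{\alpha-\alpha'}$. By
\eqref{eq:tilt} and Taylor's formula,
$\|(1+\lambda_n)_+-\varphi_n\|_u=o_P(v_n)$. For $a,b\ge0$ we have
\[
 (\sqrt a-\sqrt b)^2\le2(a-b)^2+2\cdot1_{\{b<1/2\}}.
\]
With probability tending to one, $\varphi_n(y)<1/2$ forces
$\log(y/u)\ge c/|B_n|$. By Markov's inequality, the set of such $y$ has
$\pr_u$-probability $O_P(v_n^4)$. Together with \eqref{eq:gpi}, this gives
\[
 n\int_u^\infty\Bigl(\sqrt{(1+\lambda_n)_+g}-\sqrt{\varphi_n\pi}\Bigr)^2\dd y
 =o_P(kv_n^2)+O_P(k\eta^*(u)^2)=o_P(1).
\]
The density $n\varphi_n\pi$ is proportional to $y^{-\alpha'-1}$ and has mass
$2k(1+o_P(1))$ on $(u,\infty)$. Theorem \ref{thm:cox}, \eqref{eq:hell} and
($*$) prove the last assertion of Theorem \ref{thm:heavy}. If
$\sqrt k\,v_n\to0$, take instead $\varphi_n=1+\bar\lambda_n$. The integral is
then $O_P(kv_n^2+k\eta^*(u)^2)$, so $\tv(R_n,P_k(\alpha))\to0$.

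\subsubsection*{The Hill estimator}
We drop the restriction on $\sqrt k\,v_n$, and put
$\varepsilon_n=k^{-1/2}+v_n$. Integrate \eqref{eq:tilt}, using \eqref{eq:gpi}
and, for the term $\delta_n$, the Cauchy--Schwarz inequality. Uniformly in
$t\ge1$,
\begin{equation}\label{eq:Lambda}
 \frac{\Lambda_n(ut)}{2k}=t^{-\alpha}\{1+\bar\lambda_n+B_n(1+\alpha\log t)\}
 +t^{-\alpha/4}o_P(\varepsilon_n).
\end{equation}
A second integration gives, again uniformly in $t\ge1$,
\[
 \frac1k\int_{ut}^\infty\Lambda_n(y)\frac{\mathrm dy}y
 =\gamma\frac{\Lambda_n(ut)}k+2\gamma B_nt^{-\alpha}+o_P(\varepsilon_n).
\]
Use the coupling \eqref{eq:coupling}, and let $\hat u=Y_{n-k:n}$. With
probability tending to one, $\hat u>u$ and $\Lambda_n(\hat u)$ is the
$(k+1)$th arrival time of $\Pi$. Hence
$\Lambda_n(\hat u)/k=1-k^{-1/2}W_n(1)+o_P(k^{-1/2})$ and, by
\eqref{eq:Lambda}, $2(\hat u/u)^{-\alpha}\to1$ in probability. Since
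$\hat\gamma_n=k^{-1}\int_{\hat u}^\infty N_n^u((y,\infty))y^{-1}\dd y$, we
obtain
\[
 \hat\gamma_n=\gamma-\frac{\gamma W_n(1)}{\sqrt k}+\gamma B_n
 +\frac1{\sqrt k}\int_{\hat u/u}^\infty W_n\Bigl(\frac{\Lambda_n(ut)}k\Bigr)
 \frac{\mathrm dt}t+o_P(\varepsilon_n).
\]
Split the last integral at a large constant $A$. On $t\le A$, equicontinuity
allows us to replace $\Lambda_n(ut)/k$ by $2t^{-\alpha}$. On $t>A$, the bound
$\E|W_n(x)|\le\sqrt x$ and \eqref{eq:Lambda} show that the absolute value of
the integral has conditional expectation $O_P(A^{-\alpha/8})$ given $\cV$.
The integral therefore equals $\gamma\int_0^1W_n(x)x^{-1}\dd x+o_P(1)$. This
proves Corollary \ref{cor:hill}(ii), with
\[
 \cN_n=\int_0^1W_n(x)\frac{\mathrm dx}x-W_n(1).
\]
Indeed, $\cN_n$ is independent of $\cV$, and its limit is centered normal
with variance $\int_0^1(1+\log x)^2\dd x=1$.

It remains to prove the lower bounds in Theorem \ref{thm:heavy}. Under
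$P_k(\alpha)$, the statistic $\sqrt k(\hat\gamma_n/\gamma-1)$ is
asymptotically standard normal. If $\sqrt k\,v_n\to\vartheta\in(0,\infty)$
along a subsequence, then by \eqref{eq:poly} every weak limit of this
statistic in our model has variance $1+\vartheta^2$. So the distance does not
tend to $0$. If $\sqrt k\,v_n\to\infty$ along a subsequence, the second bound
in \eqref{eq:poly} shows that the absolute value of the statistic tends to
infinity in probability. So the distance tends to $1$ along that
subsequence. \qed

\subsection{Second order regular variation}
\begin{proof}[Proof of Proposition \ref{prop:so}]
Let $G$ be the tail of $U$ and $\tau=(\alpha-\eta)G$, so that $U$ has density
$\tau(z)/z$ on $(0,\infty)$. We claim that, for large $y$ and all $a>0$,
\begin{equation}\label{eq:sobound}
 \Bigl|\frac{G(y/a)}{G(y)}-a^\alpha\Bigr|+
 \Bigl|\frac{\tau(y/a)}{G(y)}-\alpha a^\alpha\Bigr|
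 \le C\eta^*(y)\,(a^{\alpha-\epsilon}\vee a^{\alpha(1+\beta)+\epsilon}).
\end{equation}
Write $G(y/a)/G(y)=a^\alpha\mathrm e^I$ with
$I=\int_y^{y/a}\eta(s)s^{-1}\dd s$. By monotonicity of $\eta^*$ and
\eqref{eq:potter},
\[
 |I|+|\eta(y/a)|\le C\eta^*(y)(1\vee a)^{\alpha\beta+\epsilon/3}(1+|\log a|).
\]
Also $|\mathrm e^I-1|\le|I|(1\vee\mathrm e^I)$ and, by \eqref{eq:potter},
$a^\alpha(1\vee\mathrm e^I)\le C(a^{\alpha-\epsilon/3}\vee a^{\alpha+\epsilon/3})$.
These bounds prove \eqref{eq:sobound}. Finally, with the expectations taken
over $\{A>0\}$,
\begin{gather*}
 \pr(AU>y)=\E G(y/A),\qquad yg(y)=\E\tau(y/A),\\
 yg(y)\,\E[\Theta\mid AU=y]=\E[\Theta\,\tau(y/A)].
\end{gather*}
Inserting \eqref{eq:sobound} in these three identities and taking quotients
proves both assertions.
\end{proof}

\end{document}
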